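\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathbb{F}}
\newcommand{\cG}{\mathbb{G}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Short proofs for the representations of the largest extension of a closure system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest extension of a closure system on a finite set $S$ is the largest closure system on $S$ of which it is a sublattice. Ennaoui, Maafa and Nourine showed that its meet-irreducible sets can be computed in incremental polynomial time from those of the given system. We give a short proof of this theorem for all finite closure systems, based on one rule that generates the largest extension. The same rule yields their criterion for the non-unitary implications of a base to describe the largest extension. The criterion is always sufficient. It is necessary once redundant non-unitary implications are deleted, and an example shows that this proviso is needed. Finally, we show that the number of meet-irreducible sets can grow exponentially, which answers a question of theirs.
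\end{abstract}

\paragraph{Keywords} Closure system, Largest extension, Implicational base, Meet-irreducible set, Incremental polynomial time.

\section{Introduction}

A closure system $\cF$ on a finite set can often be given more closed sets without changing the meet or the join of any two old ones. The result is called an extension of $\cF$. Adaricheva and Nation \cite{AN} described the largest extension $\cF_{max}$ in their work on convex geometries; see also \cite{Nation}. Ganter and Reppe \cite{GR} obtained it from the non-unit implications of a formal context.

Following a question of Yoshikawa, Hirai and Makino \cite{YHM}, Ennaoui, Maafa and Nourine \cite{EMN} studied how to represent $\cF_{max}$. They have two main results. The first \cite[Theorem 1]{EMN} gives two conditions on an implicational base of $\cF$ that decide whether its non-unitary part is a base of $\cF_{max}$. The second \cite[Theorem 3]{EMN} states that the meet-irreducible sets of $\cF_{max}$ can be computed from those of $\cF$ in incremental polynomial time. Their proof of the second builds on the first. It goes through a chain of intermediate closure systems, and at each step it follows six classes of closed sets by a case analysis of the covering relation. We know of no other proof of either result.

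Our contribution is a short proof of each result, neither depending on the other. Both come from the fact that $\cF_{max}$ is generated from $\cF$ by one rule: an element $x$ may be added to a set $X$ whenever the closure of $x$ is not contained in $X\cup\{x\}$.

When $\cF$ is given by a base, the second condition of \cite{EMN} ensures that this rule preserves the non-unitary implications, and sufficiency follows in a few lines. Necessity, as stated in \cite{EMN}, is false for bases with redundant implications (Example~\ref{ex:redundant}). We prove it for every implication that is not redundant in the non-unitary part. This still gives an exact polynomial time test, whether or not the base has redundant implications.

When $\cF$ is given by its meet-irreducible sets, we prove the theorem of \cite{EMN} with no added hypothesis. Since union distributes over intersection, the rule only has to be tested on intersections of two sets already found, and a failed test leads greedily to a new meet-irreducible set. No intermediate extension, covering relation or classification is needed. We end with a closure system that has $2k+3$ meet-irreducible sets while its largest extension has at least $2^k$. Thus the answer to \cite[Question 1]{EMN} is negative.

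Several ingredients come from earlier work. Lemma~\ref{lem:interior} is a reformulation of the characterization of \cite{AN}, as recalled in \cite{EMN}. The rule above, applied to $\cF$ for one fixed $x$, is the elementary step of \cite[Section 4]{EMN}, and intersections of two meet-irreducible sets occur in \cite[Property 1]{EMN}. Enumerating by repeatedly testing a list for completeness is a standard scheme \cite{Khardon,CS}. None of these works is used in our proofs.

\section{Preliminaries}

Throughout, $S$ is a set with $n\geq 1$ elements. We keep the notation of \cite{EMN}, and we write $x$ for $\{x\}$ and $ab$ for $\{a,b\}$ when convenient.

\paragraph{Closure system} A closure system is a family $\cF\subseteq 2^S$ that contains $S$ and is closed under intersection. Its members are the closed sets, and $\Phi(X)$ is the least closed set containing $X$. We put $\Phi_*(x)=\Phi(x)\setminus x$. For $\cN\subseteq 2^S$, we denote by $\gen{\cN}$ the closure system of all intersections of members of $\cN$, the empty intersection being $S$.

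\paragraph{Implicational base} A set $X$ satisfies the implication $L\to R$ if $L\not\subseteq X$ or $R\subseteq X$. A set $\Sigma$ of implications is a base of the closure system formed by the sets satisfying all of them. An implication is \emph{redundant} in $\Sigma$ if deleting it does not change this closure system.

\paragraph{Meet-irreducible sets} A closed set is meet-irreducible if it is not the intersection of the closed sets strictly containing it. Equivalently, for some $y\in S$, it is maximal among the closed sets omitting $y$. We denote the family of meet-irreducible sets of $\cF$ by $\cM$. For $\cN\subseteq\cF$, we have $\gen{\cN}=\cF$ if and only if $\cM\subseteq\cN$.

\paragraph{Extension} A closure system $\cF'\supseteq\cF$ on $S$, with operator $\Phi'$, is an \emph{extension} of $\cF$ if $\Phi'(F_1\cup F_2)=\Phi(F_1\cup F_2)$ for all $F_1,F_2\in\cF$. The largest extension, whose existence is proved again in Lemma~\ref{lem:interior}, is denoted by $\cF_{max}$. Its operator is $\Phi_{max}$ and its family of meet-irreducible sets is $\cM_{max}$.

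We assume that $\emptyset\in\cF$, which loses no generality. Indeed, suppose that $\emptyset\notin\cF$. Adding $\emptyset$ to a closure system changes the closure of no nonempty set. So every extension of $\cF\cup\{\emptyset\}$ is an extension of $\cF$, and if $\cF'$ is an extension of $\cF$ then $\cF'\cup\{\emptyset\}$ is one of $\cF\cup\{\emptyset\}$. Hence $\cF$ and $\cF\cup\{\emptyset\}$ have the same largest extension, and it suffices to add $\emptyset$ to $\cM$.

\paragraph{Ideals} A set $I\subseteq S$ is an \emph{ideal} if $\Phi(x)\subseteq I$ for all $x\in I$. Every member of $\cF$ is an ideal. The largest ideal contained in a set $X$ is
\[
X^\circ=\{x\in S\mid \Phi(x)\subseteq X\},
\]
and clearly $(X\cap Y)^\circ=X^\circ\cap Y^\circ$.

\paragraph{Enumeration} An algorithm lists a family without repetition in \emph{incremental polynomial time} if, after $k\geq0$ outputs, it gives the next output or halts within a time polynomial in $k$ and in the size of the input.

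\section{Closed sets of the largest extension}

We describe $\cF_{max}$ twice, first by a membership test and then by a generating rule.

\begin{lemma}\label{lem:interior}
The largest extension of $\cF$ exists, and $\cF_{max}=\{X\subseteq S\mid X^\circ\in\cF\}$.
\end{lemma}

\begin{proof}
Let $\cG$ be the family on the right. It contains $\cF$, and it is a closure system because $(X\cap Y)^\circ=X^\circ\cap Y^\circ$. If $X\in\cG$ contains $F_1,F_2\in\cF$, then so does the closed set $X^\circ$, whence $\Phi(F_1\cup F_2)\subseteq X$. Thus $\cG$ is an extension.

Now let $X$ belong to any extension. The members of $\cF$ contained in $X$ include $\emptyset$ and are closed under $(F_1,F_2)\mapsto\Phi(F_1\cup F_2)$, so there is a largest one. It is an ideal inside $X$ that contains $\Phi(x)$ for all $x\in X^\circ$, so it equals $X^\circ$. Hence $X\in\cG$.
\end{proof}

\begin{definition}
An element $x\in S$ is \emph{free} for a set $X$ if $\Phi_*(x)\not\subseteq X$. A family $\cG\subseteq2^S$ is \emph{stable} if $X\cup x\in\cG$ whenever $X\in\cG$ and $x$ is free for $X$.
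\end{definition}

Ideals and free elements always refer to the operator $\Phi$ of the given system $\cF$.

\begin{lemma}\label{lem:stable}
$\cF_{max}$ is the smallest stable family containing $\cF$.
\end{lemma}

\begin{proof}
If $x$ is free for $X$, the ideal $(X\cup x)^\circ$ omits $x$, so it lies in $X$ and equals $X^\circ$. By Lemma~\ref{lem:interior}, $\cF_{max}$ is therefore stable. Conversely, any $X\in\cF_{max}$ is obtained from $X^\circ\in\cF$ by adding the elements of $X\setminus X^\circ$ one at a time, and each of them is free for every subset of $X$.
\end{proof}

\section{Implicational bases of the largest extension}

In this section, as in \cite{EMN}, $\cF$ is given by a base $\Sigma=\Sigma_u\cup\Sigma_{nu}$. The unitary part $\Sigma_u$ consists of the implications $x\to\Phi(x)$ with $\Phi(x)\neq\{x\}$, and every premise in $\Sigma_{nu}$ has at least two elements. Any base takes this form when its implications with smaller premises are replaced by $\Sigma_u$.

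Let $\cF_{nu}$ and $\Phi_{nu}$ be the closure system and the operator defined by $\Sigma_{nu}$. The sets satisfying $\Sigma_u$ are the ideals, so $\cF$ consists of the ideals that belong to $\cF_{nu}$. The conditions of \cite[Theorem 1]{EMN} on an implication $L\to R$ of $\Sigma_{nu}$ are:
\begin{itemize}
\item[(a)] $\Phi_{nu}(L)$ is an ideal;
\item[(b)] $\Phi_*(x)\subseteq\Phi_{nu}(L\setminus x)$ for every $x\in L$.
\end{itemize}

\begin{theorem}\label{thm:base}
If every implication of $\Sigma_{nu}$ satisfies {\rm(a)} and {\rm(b)}, then $\cF_{nu}=\cF_{max}$. Conversely, if $\cF_{nu}=\cF_{max}$, then every implication of $\Sigma_{nu}$ that is not redundant in $\Sigma_{nu}$ satisfies {\rm(a)} and {\rm(b)}.
\end{theorem}

\begin{proof}
Assume (a) and (b) throughout $\Sigma_{nu}$. Let $X\in\cF_{nu}$ and let $L\to R$ be any implication of $\Sigma_{nu}$. If $L\subseteq X^\circ$, then by (a) the set $\Phi_{nu}(L)$ is an ideal inside $X$, so $R\subseteq X^\circ$. Hence $X^\circ\in\cF$, and $\cF_{nu}\subseteq\cF_{max}$ by Lemma~\ref{lem:interior}.

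Next let $x$ be free for $X$, and suppose that $L\subseteq X\cup x$. Then $x\notin L$, since otherwise (b) gives $\Phi_*(x)\subseteq\Phi_{nu}(L\setminus x)\subseteq X$. So $L\subseteq X$, and thus $R\subseteq X$. Hence $\cF_{nu}$ is stable, and $\cF_{max}\subseteq\cF_{nu}$ by Lemma~\ref{lem:stable}.

Conversely, assume that $\cF_{nu}=\cF_{max}$ and that $L\to R$ is not redundant in $\Sigma_{nu}$. Put $C=\Phi_{nu}(L)$, so that $C^\circ\in\cF\subseteq\cF_{nu}$. Let $X\subseteq C$ be the closure of $L$ under the other implications of $\Sigma_{nu}$. By non-redundancy $R\not\subseteq X$, so $X\notin\cF_{nu}$. The set $Y=X\cap C^\circ$ has $Y^\circ=X^\circ$, so $Y\notin\cF_{nu}$ by Lemma~\ref{lem:interior}. But $Y$ satisfies the other implications, as $X$ and $C^\circ$ do, so it violates $L\to R$. Thus $L\subseteq C^\circ$, whence $C\subseteq C^\circ$, which is (a).

Finally, if some $x\in L$ were free for $K=\Phi_{nu}(L\setminus x)$, then $K\cup x\in\cF_{nu}$ by Lemma~\ref{lem:stable}. This set contains $L$, so (a) gives $\Phi(x)\subseteq C\subseteq K\cup x$, a contradiction. This proves (b).
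\end{proof}

In \cite{EMN} necessity is stated with no hypothesis on redundancy, and the proof sets aside only the implications with $R\subseteq L$. The following example shows that this is not enough.

\begin{example}\label{ex:redundant}
Let $S=abcde$, $\Sigma_u=\{d\to de\}$ and $\Sigma_{nu}=\{ab\to c,\ abd\to c\}$. Then $\Sigma_{nu}$ is equivalent to its first implication, which satisfies (a) and (b). So $\cF_{nu}=\cF_{max}$. Yet $abd\to c$ satisfies neither condition, because $e\in\Phi_*(d)$ and $e\notin\Phi_{nu}(abd)=abcd$.
\end{example}

Redundant implications are no obstacle to recognizing or building a base of $\cF_{max}$. Write $\Phi_u(A)=\bigcup_{a\in A}\Phi(a)$.

\begin{corollary}\label{cor:base}
One can decide in polynomial time whether $\Sigma_{nu}$ is a base of $\cF_{max}$. In all cases, $\{\Phi_u(L)\to\Phi_u(R)\mid L\to R\in\Sigma_{nu}\}$ is a base of $\cF_{max}$.
\end{corollary}

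\begin{proof}
Delete redundant implications from $\Sigma_{nu}$ one at a time until none is left. This changes neither $\Phi$ nor $\Phi_{nu}$. By Theorem~\ref{thm:base}, $\cF_{nu}=\cF_{max}$ if and only if the remaining implications satisfy (a) and (b). All of this takes polynomially many closure computations.

For the second claim, $\Phi_u(A)\subseteq X$ is equivalent to $A\subseteq X^\circ$. So $X$ satisfies the listed implications if and only if the ideal $X^\circ$ satisfies $\Sigma_{nu}$, that is, $X^\circ\in\cF$.
\end{proof}

\section{Meet-irreducible sets of the largest extension}

From now on $\cF$ is given by $\cM$. We need to tell whether a list $\cN\subseteq\cF_{max}$ already generates $\cF_{max}$. For an arbitrary closure system given by implications, a recent preprint of Babin \cite{Babin} shows that the corresponding question is coNP-complete. Here it is enough to inspect the family of \emph{test sets}
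\[
\cT(\cN)=\cM\cup\{(P\cap Q)\cup x\mid P,Q\in\cN,\ x\text{ is free for }Q\},
\]
where $P=Q$ is allowed.

\begin{proposition}\label{prop:test}
Let $\cN\subseteq\cF_{max}$. Then $\cT(\cN)\subseteq\cF_{max}$. If $\cT(\cN)\subseteq\gen{\cN}$, then $\gen{\cN}=\cF_{max}$.
\end{proposition}

\begin{proof}
An element that is free for $Q$ is free for $P\cap Q$, so the first claim follows from Lemma~\ref{lem:stable}.

Suppose that $\cT(\cN)\subseteq\gen{\cN}$. Then $\cF=\gen{\cM}\subseteq\gen{\cN}\subseteq\cF_{max}$, so by Lemma~\ref{lem:stable} it suffices to show that $\gen{\cN}$ is stable. Let $x$ be free for $X=P_1\cap\dots\cap P_r$, where all $P_i\in\cN$. Some element of $\Phi_*(x)$ is missing from $X$, hence from some $P_j$. So $x$ is free for $P_j$, and
\[
X\cup x=\bigcap_{i=1}^r\bigl((P_i\cap P_j)\cup x\bigr)
\]
is an intersection of test sets. Thus $X\cup x\in\gen{\cN}$.
\end{proof}

\section{Computing the largest extension}

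Algorithm~\ref{alg} looks for a test set that the current list does not generate, and enlarges it greedily.

\begin{algorithm}[ht]
\caption{Enumeration of $\cM_{max}$ from $\cM$.}\label{alg}
$\cN\leftarrow\emptyset$\;
\While{there is a set $W\in\cT(\cN)\setminus\gen{\cN}$}{
  choose $y\in S\setminus W$ that lies in every member of $\cN$ containing $W$\;
  \For{$s\in S$}{
    \If{$y\notin\Phi_{max}(W\cup s)$}{$W\leftarrow\Phi_{max}(W\cup s)$\;}
  }
  output $W$ and add it to $\cN$\;
}
\end{algorithm}

\begin{theorem}\label{thm:enum}
Given the meet-irreducible sets of a closure system on a finite set, the meet-irreducible sets of its largest extension can be enumerated in incremental polynomial time.
\end{theorem}

\begin{proof}
Consider a round of Algorithm~\ref{alg} that starts with $\cN\subseteq\cM_{max}$. The chosen set $W$ is in $\cF_{max}$ by Proposition~\ref{prop:test}, and $y$ exists because $W\notin\gen{\cN}$. During the inner loop $W$ grows, stays in $\cF_{max}$ and omits $y$. An element $s$ outside the final $W$ was rejected at its turn, so $y\in\Phi_{max}(W\cup s)$. Hence the final $W$ is maximal among the members of $\cF_{max}$ omitting $y$, and $W\in\cM_{max}$. It is not yet in $\cN$, by the choice of $y$. So every round outputs a new member of $\cM_{max}$. When the algorithm halts, Proposition~\ref{prop:test} gives $\gen{\cN}=\cF_{max}$, and therefore $\cN=\cM_{max}$.

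To compute $\Phi_{max}(X)$, repeat $X\leftarrow X\cup\Phi(X^\circ)$ until nothing changes, which takes at most $n+1$ steps. If $X\subseteq Y\in\cF_{max}$ then $\Phi(X^\circ)\subseteq Y^\circ$, so the iteration stays inside $Y$. At the end $\Phi(X^\circ)$ is an ideal inside $X$, so it equals $X^\circ$, and $X\in\cF_{max}$. Thus the result is the required closure.

Let $m=|\cM|$ and $k=|\cN|$. Evaluating $\Phi(X)=\bigcap\{M\in\cM\mid X\subseteq M\}$ takes time $O(nm)$. Once the $n$ sets $\Phi(x)$ are stored, computing $X^\circ$ takes time $O(n^2)$. So the inner loop takes time $O(n^3(n+m))$. There are at most $m+nk^2$ test sets, and each is checked in time $O(n(k+1))$ by intersecting the members of $\cN$ that contain it. Hence, after $k$ outputs, the algorithm outputs again or halts within time $O(n^2k^3+nmk+n^3(n+m))$.
\end{proof}

Question 1 of \cite{EMN} asks whether $|\cM_{max}|$ is polynomial in the size of $\cM$. It is not, so no algorithm can list $\cM_{max}$ in time polynomial in the input alone.

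\begin{proposition}\label{prop:exp}
For every $k\geq1$ there is a closure system on $2k+2$ elements with $|\cM|=2k+3$ and $|\cM_{max}|\geq2^k$.
\end{proposition}

\begin{proof}
On $S=\{y,z,a_1,b_1,\dots,a_k,b_k\}$, take the implications $b_i\to a_ib_i$ and $zb_i\to y$ for $1\leq i\leq k$. The largest closed sets omitting $z$, $b_i$ and $a_i$ are respectively $S\setminus z$, $S\setminus b_i$ and $S\setminus a_ib_i$. The maximal closed sets omitting $y$ are $S\setminus yz$ and $S\setminus\{y,b_1,\dots,b_k\}$. Hence $|\cM|=2k+3$.

By Corollary~\ref{cor:base}, the implications $za_ib_i\to y$ form a base of $\cF_{max}$. So each of the $2^k$ sets $\{z,c_1,\dots,c_k\}$ with $c_i\in\{a_i,b_i\}$ is maximal among the members of $\cF_{max}$ omitting $y$.
\end{proof}

\section{Conclusion}

The largest extension is the smallest stable family containing the given closure system and the empty set. Checking stability on implications gives the criterion of \cite{EMN}, with necessity for the implications that are not redundant. Checking it on pairwise intersections gives their enumeration theorem. Algorithm~\ref{alg} stores all its outputs, so by Proposition~\ref{prop:exp} it may use exponential space. We have not settled whether an efficient enumeration is possible in polynomial space, a problem also raised in \cite{EMN}.

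\begin{thebibliography}{9}

\bibitem{AN} K.~Adaricheva and J.~B. Nation. Largest extension of a finite convex geometry. \emph{Algebra Universalis}, 52:185--195, 2004.

\bibitem{Babin} M.~Babin. Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534, 2026.

\bibitem{CS} F.~Capelli and Y.~Strozecki. On the complexity of enumeration. arXiv:1703.01928, 2017.

\bibitem{EMN} K.~Ennaoui, K.~Maafa, and L.~Nourine. Representations for the largest extension of a closure system. arXiv:2002.07680, 2020.

\bibitem{GR} B.~Ganter and H.~Reppe. Base points, non-unit implications, and convex geometries. In \emph{Formal Concept Analysis (ICFCA 2007)}. Springer, 2007.

\bibitem{Khardon} R.~Khardon. Translating between Horn representations and their characteristic models. \emph{Journal of Artificial Intelligence Research}, 3:349--372, 1995.

\bibitem{Nation} J.~B. Nation. Closure operators and lattice extensions. \emph{Order}, 21:43--48, 2004.

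\bibitem{YHM} H.~Yoshikawa, H.~Hirai, and K.~Makino. A representation of antimatroids by Horn rules and its application to educational systems. arXiv:1508.05465, 2015.

\end{thebibliography}

\end{document}
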